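# A Square-Root Law for Noisy Shallow Shadows of Contiguous Pauli Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a Pauli string on $k$ contiguous qubits, chosen after the measurements are made, takes about $\beta^k$ copies. Hu et al. bounded the base $\beta$ for noisy random brickwork circuits, obtaining about $2.28$ at a depth logarithmic in the inverse noise rate. We optimize over all adaptive single-copy protocols in their noise model: ancilla-free nearest-neighbor unitary circuits on a chain, depolarizing noise of rate $\lambda$ on every qubit after each layer, and a final product measurement. Taking $k\to\infty$ and then $\lambda\to0$, we prove that the optimal base is $\frac32\exp[\sqrt{2\lambda\ln2}+O(\lambda^{2/3})]$ and that the optimal depth is asymptotic to $\sqrt{\ln2/(2\lambda)}$. The lower bound allows arbitrary gates and postprocessing, and an explicit Clifford ensemble attains it. At strong noise we find the base exactly. In particular, entangling gates improve on the base $3$ of random Pauli measurements if and only if $\lambda<\frac12\ln(1+\sqrt2)$.

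## I. Introduction

Classical shadows let an experimenter collect data once and choose the observables afterwards [2]. Their cost depends on the circuit applied before readout, and a standard benchmark is a Pauli string with $k$ contiguous non-identity letters. Random single-qubit measurements need about $3^k$ copies. Shallow random circuits [3] bring this down to about $2^k$ at logarithmic depth [4].

Noise limits this gain. Hu et al. [1] showed how to calibrate it away and demonstrated their protocol on hardware. Their sample bound for long strings has base close to $3^{3/4}\approx2.28$ at small noise rate $\lambda$, and is minimized at depth of order $\log(1/\lambda)$. Rozon, Bao and Agarwal [5] found noise thresholds beyond which random brickwork stops helping. Kannan, Putterman and Cotler [6] proved an $\exp[\Omega(\lambda k)]$ separation between noisy brickwork shadows and a fault-tolerant implementation.

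However, random brickwork is not the best choice even without noise. The contractive unitary of Wu et al. [7] has base $9/5$, which Nie et al. [8] proved optimal for Clifford unitaries on the support placed between two random local layers. Ippoliti [9] obtained base $\sqrt3$ with Bell measurements and approached $3/2$ with large Greenberger–Horne–Zeilinger (GHZ) measurements. The methods of Refs. [10, 11] show that no single-copy protocol beats $3/2$. On a chain, though, large GHZ measurements need deep circuits, so these results do not determine what is achievable with noise.

In this work we optimize over the circuit and the estimator together, in the noise model of Theorem 1 of Ref. [1]. We allow non-Clifford gates and adaptivity between copies, but no ancillas or mid-circuit measurements. First, we find the optimal base at depth $d$, to leading order when $1\ll d\ll1/\lambda$. Second, we show that the unavoidable cost of weak noise is $\sqrt{2\lambda\ln2}$ per site in the exponent, and that attaining it requires depth of order $\lambda^{-1/2}$. Third, we find the optimal base exactly for $\lambda\ge0.241$, a range that contains the threshold at which entangling gates stop helping. We also obtain the weak-noise law for square patches of a square lattice.

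The protocol uses Ippoliti's GHZ measurements, scheduled to minimize their exposure to noise. The main contribution is the matching lower bound. It shows that the losses caused by limited range and by noise add, with sharp constants, for every circuit in the model.

## II. Preliminaries

Consider a chain of $N\ge k$ qubits. A *layer* applies arbitrary two-qubit unitaries to disjoint neighboring pairs and arbitrary single-qubit unitaries elsewhere. Every qubit then passes through the depolarizing channel $\mathcal N$, which multiplies $X,Y,Z$ by $e^{-\lambda}$. After $d\ge0$ layers we perform any measurement whose effects are tensor products of single-qubit operators. Depth zero is noiseless.

A *protocol* knows $k$ and $\lambda$. It measures copies of an unknown state $\rho$ one at a time, and each circuit may depend on earlier outcomes. It is then given a Pauli string $P$ whose support is an interval of length $k$. For every $\rho$ and $P$, it must estimate $\operatorname{Tr}(\rho P)$ within a fixed $0<\epsilon\le1/3$ with probability at least $2/3$.

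Let $K_d$ be the least number of copies when every circuit has $d$ layers. Let $K$ be the least number when the depth is free and may change from copy to copy. Define
$$
\beta_d(\lambda)=\limsup_{k\to\infty}K_d^{1/k},\qquad \beta(\lambda)=\limsup_{k\to\infty}K^{1/k}.
$$
All bounds below are uniform in $N$ and also hold with $\liminf$. The lower bounds hold even if the interval is known in advance. The upper bounds do not need it.

For a random Clifford circuit $U$ with computational-basis outcome $z$, put $\hat p=\langle z|UPU^\dagger|z\rangle$. Call the shot a *hit* if $UPU^\dagger$ is diagonal. Then $\hat p=\pm1$ on a hit, and $\hat p=0$ otherwise. Let $\ell$ be the weight of the propagated string summed over the $d$ noise steps, and let
$$
\omega_\lambda=\mathbb E_U[\mathbf 1_{\rm hit}\,e^{-\lambda\ell}]
$$
be the noisy Pauli weight of Ref. [1]. Given $U$, the mean of $\hat p$ is $\mathbf 1_{\rm hit}e^{-\lambda\ell}\operatorname{Tr}(\rho P)$. Hence $\hat p/\omega_\lambda$ and $e^{-\lambda\ell}\hat p/\omega_{2\lambda}$ are both unbiased, with second moments
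$$
\mathbb E\Big(\frac{\hat p}{\omega_\lambda}\Big)^2=\frac{\omega_0}{\omega_\lambda^2},\qquad
\mathbb E\Big(\frac{e^{-\lambda\ell}\hat p}{\omega_{2\lambda}}\Big)^2=\frac1{\omega_{2\lambda}}. \tag{1}
$$
By Chebyshev's inequality, $O(\epsilon^{-2})$ times either quantity is a sufficient number of copies. Ref. [1] uses the first estimator and bounds the smaller quantity $1/\omega_\lambda$. We use the full second moment throughout.

## III. Optimal noisy shallow shadows

### A. Depth–noise tradeoff

Following Refs. [1, 4], we call non-identity letters *particles* and identity letters *holes*. A Clifford measurement of $k$ qubits reads $2^k$ commuting strings. If nearly all of them were free of holes, it would hit a fraction of about $(2/3)^k$ of the $3^k$ targets. Two effects prevent this.

The first is limited range. Any large region contains a hole in about half or more of the measured strings, and regions more than $2d$ apart behave independently. This costs a factor of two per $2d$ sites.

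The second is noise. At every time, almost all of the measured strings have particle density at least about $1/2$. Their squared signal therefore decays by about $e^{-\lambda}$ or more per site and layer.

Our first theorem shows that this accounting is exact to leading order, including for non-Clifford circuits.

**Theorem 1 (Optimal base at a given depth).** *In the model of Sec. II, let $u=\lambda d+1/d\le1/64$. Then, with an absolute implied constant,*
$$
\ln\frac{2\beta_d(\lambda)}3=\lambda d+\frac{\ln2}{2d}+O(u^{4/3}).
$$

Balancing the two terms, and ruling out all other depths, gives the main result.

**Theorem 2 (Square-root law).** *In the model of Sec. II, as $\lambda\to0$,*
$$
\beta(\lambda)=\frac32\exp\Big[\sqrt{2\lambda\ln2}+O(\lambda^{2/3})\Big].
$$
*A depth $d=d(\lambda)$ satisfies $\ln(2\beta_d/3)\sim\sqrt{2\lambda\ln2}$ if and only if $d\sim\sqrt{\ln2/(2\lambda)}$.*

The logarithmic optimal depth of Ref. [1] is thus specific to its ensemble. By Theorem 1, even the best circuit of depth $\Theta(\log(1/\lambda))$ leaves an excess of order $1/\log(1/\lambda)$ in the exponent. The proofs are in Appendices A–D.

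### B. An optimal protocol and its calibration

> **Algorithm 1: GHZ-block shadows at depth $d$**
>
> 1. Apply independent uniformly random single-qubit Clifford gates.
> 2. Cut the chain, at a uniformly random offset, into blocks of odd length $b=2d-O(\sqrt d)$.
> 3. Measure each complete block in the GHZ basis with the circuit of Appendix C. Measure leftover qubits individually.
> 4. Given $P$, average $\hat p/\omega_\lambda$ over the shots.

The order of the gates in step 3 matters. A qubit that still carries the GHZ coherence always holds a particle, whereas a disentangled qubit holds one only half the time. Our circuit first compresses each cell of about $\sqrt d$ qubits into one carrier, and only then brings the carriers together. The same calculation for a plain CNOT ladder gives $\sqrt{3\lambda\ln2}$ in place of $\sqrt{2\lambda\ln2}$.

The ensemble depends on neither the length nor the position of the string, provided $k\ge2b$. The direct calibration of Ref. [1] also applies. On $|0\rangle^{\otimes N}$, with the all-$Z$ string on the same support, $\hat p$ estimates $\omega_\lambda$ with relative variance at most $\omega_0/\omega_\lambda^2$. Calibrating a support therefore costs the same order of samples as the estimation itself.

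### C. Noise threshold

At strong noise one layer of Bell measurements is optimal, until it is overtaken by using no entangling gates at all.

**Theorem 3 (Exact base at strong noise).** *In the model of Sec. II, suppose $x=e^{-2\lambda}\le(\sqrt5-1)/2$. Then*
$$
\beta(\lambda)=\frac3{\max\{1,\sqrt{2x+x^2}\}}.
$$
*Moreover, for every $\lambda\ge0$, we have $\beta(\lambda)<3$ if and only if $\lambda<\frac12\ln(1+\sqrt2)\approx0.4407$.*

The thresholds of Ref. [5] concern a particular random ensemble. This one applies to every protocol in the model. The proof is in Appendix E.

### D. Two dimensions

The square root reflects the linear growth of light cones on a chain. Larger light cones reduce the penalty, as we show in Appendix F.

**Theorem 4 (Square lattice).** *Replace the chain by a square lattice, and the interval by a $\sqrt k\times\sqrt k$ square. As $\lambda\to0$, the optimal base is*
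$$
\frac32\exp\Big[\frac32(\lambda^2\ln2)^{1/3}+O(\lambda^{5/6})\Big].
$$

## IV. Outlook

Within the noise model of Ref. [1], the base for long strings can be lowered from about $2.28$ to $\frac32\exp[(1+o(1))\sqrt{2\lambda\ln2}]$, and no further. This is a statement about exponents. The prefactors in our bounds on the chain are $e^{O(d)}$, so the square-root term is resolved only when $k\gg1/\lambda$. We have not determined $\beta(\lambda)$ at intermediate noise.

Noise on idle qubits is essential to the square root. If only the qubits of each two-qubit gate were noisy, one CNOT ladder across the whole string would have $\ell\le2k$, and Eq. (1) would give base at most $\frac32e^{4\lambda}$. It would be interesting to find the sharp constant in that model, and in models with fresh ancillas or mid-circuit measurements, which our lower bound does not cover.

# Supplementary Material

## Appendix A: From measurement effects to sample complexity

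Fix the support $S$, with $|S|=k$. Let $\mathcal C$ be a noisy circuit and $E$ a nonzero effect of its final measurement. Since $\mathcal C$ is unital, the *normalized effect* $M=\mathcal C^\dagger(E)/\operatorname{Tr}E$ is a state. Define
$$
W(M)=\sum_{P:\ \operatorname{supp}P=S}\operatorname{Tr}(PM)^2 .
$$
This is the full-body sector length of $M$ on $S$, which without circuit restrictions is maximized by GHZ states [12]. The next lemma is the standard likelihood-ratio argument of Refs. [10, 11].

**Lemma 5.** *If every normalized effect available to a protocol has $W(M)\le W_*$, the protocol needs at least $3^k/(27\epsilon^2W_*)$ copies.*

*Proof.* Suppose it uses $T$ copies, and put $\eta=3\epsilon\le1$. Fix $P$. Compare the null state $I/2^N$ with $(I\pm\eta P)/2^N$, where the sign is drawn uniformly once. For a transcript with normalized effects $M_1,\dots,M_T$, let $\nu_t=\operatorname{Tr}(PM_t)$. By the AM–GM inequality, the likelihood ratio satisfies
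$$
R=\frac12\sum_\pm\prod_t(1\pm\eta\nu_t)\ge\prod_t(1-\eta^2\nu_t^2)^{1/2}\ge1-\eta^2\sum_t\nu_t^2 .
$$
The estimate has modulus at most $\epsilon$ with probability at least $2/3$ under the null, and at most $1/3$ under the alternative. The total variation distance therefore obeys
$$
\tfrac13\le\mathbb E_{\rm null}(1-R)_+\le\eta^2\,\mathbb E_{\rm null}\sum_t\nu_t^2 .
$$
The null distribution of the transcript does not depend on $P$. Averaging over the $3^k$ strings gives $1/3\le\eta^2TW_*/3^k$. ∎

## Appendix B: Full-support correlations of a noisy circuit

For a Hermitian operator $O$ on $n_0$ qubits, write $\mu_O(P)=2^{-n_0}\operatorname{Tr}(PO)^2$. Its total mass is the squared Hilbert–Schmidt norm $\|O\|_2^2$. We write $\|O\|_1$ for the trace norm.

For a set $B$ of qubits, let $h_B(P)$ be the number of holes of $P$ in $B$, and let $g_B=2h_B-|B|$. The map $\mathcal D_B(O)=2^{-|B|}I_B\otimes\operatorname{Tr}_BO$ is the orthogonal projection onto the span of the strings that are the identity on $B$.

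### 1. Counting holes

**Lemma 6.** *For $y\ge0$,*
$$
\sum_P\mu_O(P)e^{yg_B(P)}\le(\cosh y)^{|B|}\|O\|_1^2\le e^{|B|y^2/2}\|O\|_1^2. \tag{2}
$$
*If $O\ge0$, then also $\sum_P\mu_O(P)h_B(P)\ge\frac14|B|\,\|O\|_2^2$.*

*Proof.* For every set $F$,
$$
\|\mathcal D_FO\|_2^2=2^{-|F|}\|\operatorname{Tr}_FO\|_2^2\le2^{-|F|}\|O\|_1^2.
$$
Expanding $e^{2yh_B}$ over subsets of the holes gives
$$
\sum_P\mu_O(P)e^{2yh_B(P)}=\sum_{F\subseteq B}(e^{2y}-1)^{|F|}\|\mathcal D_FO\|_2^2\le\Big(\frac{1+e^{2y}}2\Big)^{|B|}\|O\|_1^2 .
$$
Multiplying by $e^{-y|B|}$ proves (2).

The mass of strings with a hole at site $j$ is
$$
\operatorname{Tr}(O\,\mathcal D_jO)=\frac14\sum_{Q\in\{I,X,Y,Z\}}\operatorname{Tr}(OQ_jOQ_j).
$$
For $O\ge0$ each term is nonnegative, and the term $Q=I$ contributes $\|O\|_2^2/4$. Sum over $j\in B$. ∎

### 2. The cost of noise

The next estimate is in the spirit of improved hypercontractivity [13] and of purity-decay bounds for error mitigation [14]. We need a version that has the sharp initial rate and holds for operators that are not positive.

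**Lemma 7.** *Let $0<\kappa\le1/4$ and $\lambda d\le\kappa^2$. Let $\mathcal V$ consist of $d$ rounds, each applying $\mathcal N$ to some subset of the qubits and then an arbitrary unitary. If $\mathcal N$ is applied $v$ times in total, then for every Hermitian $O$,*
$$
\|\mathcal V(O)\|_2^2\le e^{-(1-2\kappa)\lambda v}\,\|O\|_2^{2(1-\kappa)}\,\|O\|_1^{2\kappa}.
$$

*Proof.* By homogeneity, take $\|O\|_1=1$. The trace norm then stays at most one throughout. Put $\theta=\kappa/d$. For noise on a set $B$ and any Hermitian $O'$ with $\|O'\|_1\le1$, Hölder's inequality and (2) give
$$
\begin{aligned}
\|\mathcal N_BO'\|_2^2&=e^{-\lambda|B|}\sum_P\mu_{O'}(P)e^{\lambda g_B(P)}\\
&\le e^{-\lambda|B|}\|O'\|_2^{2(1-\theta)}\Big(\sum_P\mu_{O'}(P)e^{\lambda g_B(P)/\theta}\Big)^\theta\\
&\le e^{-\lambda|B|\,(1-\lambda/(2\theta))}\|O'\|_2^{2(1-\theta)} .
\end{aligned}
$$
Here $\lambda/(2\theta)\le\kappa/2$. Let $Y_t\le0$ be the logarithm of the squared Hilbert–Schmidt norm after $t$ rounds, and let $B_t$ be the noisy set in round $t$. Unitaries preserve this norm, so
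$$
Y_t\le(1-\theta)Y_{t-1}-(1-\kappa/2)\lambda|B_t|.
$$
Iterating and using $(1-\theta)^d\ge1-\kappa$ yields $Y_d\le(1-\kappa)Y_0-(1-2\kappa)\lambda v$. ∎

### 3. The cost of one hole-free region

For a set $A$ of $m$ qubits, define the filter
$$
\mathcal G_A=\operatorname{id}-\frac2m\sum_{j\in A}\mathcal D_j .
$$
It multiplies $P$ by $-g_A(P)/m$, and so fixes every string with no hole in $A$. It increases the trace norm by a factor of at most $3$, however large $m$ is. This will let us apply Lemma 7 after filtering.

**Lemma 8.** *Let $\tau$ be a state on a set of qubits containing $A$, with $\|\tau\|_2^2=e^{-s}$. For every $\kappa>0$,*
$$
\ln\|\mathcal G_A\tau\|_2^2\le-(1-\kappa)(s+\ln2)+\frac8{\kappa m}.
$$

*Proof.* Draw $P$ from the probability distribution $e^s\mu_\tau$, and put $\xi=g_A(P)/m\in[-1,1]$. Then $\|\mathcal G_A\tau\|_2^2=e^{-s}\mathbb E\xi^2$.

The second part of Lemma 6 gives $\mathbb E\xi\ge-1/2$. Since $\xi^2\le|\xi|=-\xi+2\xi_+$,
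$$
\mathbb E\xi^2\le\tfrac12(1+4\,\mathbb E\xi_+).
$$
For $y>0$, Jensen's inequality and (2) give
$$
e^{ym\,\mathbb E\xi_+}\le1+\mathbb Ee^{ym\xi}\le2e^{s+my^2/2},
$$
so $\mathbb E\xi_+\le(s+\ln2)/(ym)+y/2$. Using $\ln(1+t)\le t$, we obtain
$$
\ln\|\mathcal G_A\tau\|_2^2\le-(s+\ln2)+\frac{4(s+\ln2)}{ym}+2y .
$$
Take $y=4/(\kappa m)$. ∎

### 4. The two costs add

The following statement holds on any connectivity graph. The $d$-neighborhood of a set consists of the qubits within graph distance $d$ of it.

**Proposition 9.** *Let $0<\kappa\le1/4$ and $\lambda d\le\kappa^2$, and let $\Lambda$ be the $d$-neighborhood of $S$. Suppose $A_1,\dots,A_n\subseteq S$ each have $m$ qubits and have pairwise disjoint $d$-neighborhoods. Then every normalized effect of a depth-$d$ circuit satisfies*
$$
\ln W(M)\le|\Lambda|\ln2-(1-4\kappa)(\lambda dk+n\ln2)+n\Big(3\kappa+\frac8{\kappa m}\Big). \tag{3}
$$
*With $n=0$, the bound holds for every circuit of depth at least $d$.*

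*Proof.* An operator on $S$ stays inside $\Lambda$ for $d$ layers, and gates not contained in $\Lambda$ do not affect it. In computing $W$ we may therefore delete those gates and trace out the qubits outside $\Lambda$. Thus $M$ is obtained from a state on $\Lambda$ by applying the adjoints of layers $d,d-1,\dots,1$, in that order. Each adjoint layer is noise followed by a unitary.

If the circuit has exactly $d$ layers, the initial state is a product state. If it is deeper, the initial state is some other state, which suffices when $n=0$.

The filters are diagonal in the Pauli basis and fix each string with support $S$. Hence
$$
W(M)\le2^{|\Lambda|}\,\|\mathcal G_{A_1}\cdots\mathcal G_{A_n}M\|_2^2. \tag{4}
$$

Define light cones as follows. Put $C_i^0=A_i$, and obtain $C_i^t$ by adding to $C_i^{t-1}$ every qubit that shares a gate of layer $t$ with it. Cones with different $i$ are disjoint. Each gate of layer $t$ lies wholly inside or wholly outside $C_i^t$. Call the gates and noise channels of layer $t$ *inner* if they lie inside some $C_i^t$, and *outer* otherwise.

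An outer operation of layer $t$ acts on qubits disjoint from every $A_i$ and from every inner operation of layers $t'\le t$. In the adjoint circuit it can therefore be postponed until after all of them, and after the filters. Postponing every outer operation gives
$$
\mathcal G_{A_1}\cdots\mathcal G_{A_n}M=\mathcal V(O),\qquad O=\sigma\otimes\bigotimes_{i=1}^n\mathcal G_{A_i}\tau_i .
$$
Here $\tau_i$ is the state produced on $C_i^d$ by its inner operations, $\sigma$ is the initial state of the remaining qubits, and $\mathcal V$ consists of the outer operations.

Let $v_i$ count the noise channels in cone $i$, and let $v_0$ count the outer ones. Then $\sum_{i\ge0}v_i=|\Lambda|d\ge kd$. Lemma 7 inside cone $i$ gives
$$
s_i:=-\ln\|\tau_i\|_2^2\ge(1-2\kappa)\lambda v_i.
$$
We have $\|O\|_1\le3^n$, and Lemma 8 gives
$$
\ln\|O\|_2^2\le-(1-\kappa)\sum_{i\ge1}(s_i+\ln2)+\frac{8n}{\kappa m}.
$$
Applying Lemma 7 to $\mathcal V$,
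$$
\ln\|\mathcal V(O)\|_2^2\le-(1-2\kappa)\lambda v_0-(1-\kappa)^2\sum_{i\ge1}(s_i+\ln2)+\frac{8n}{\kappa m}+2\kappa n\ln3 .
$$
Insert this in (4), and use $(1-\kappa)^2(1-2\kappa)\ge1-4\kappa$ and $2\ln3<3$. ∎

### 5. Lower bound in Theorem 1

Take $\kappa=u^{1/3}\le1/4$, so that $\lambda d\le u\le\kappa^2$. Put $m=\lceil\kappa d\rceil$. Since $\kappa d\ge d^{2/3}\ge1$, we have $m\le2\kappa d$.

The interval $S$ contains $n=\lfloor k/(m+2d)\rfloor$ intervals of length $m$ separated by gaps of $2d$ sites. Thus
$$
(1-\kappa)\frac k{2d}-1\le n\le\frac k{2d},\qquad|\Lambda|\le k+2d.
$$
The errors per site in (3) total at most $5\kappa u+\frac32\kappa u+4u^2/\kappa^2\le11u^{4/3}$. Therefore
$$
\ln W(M)\le k\ln2-k\Big(\lambda d+\frac{\ln2}{2d}-11u^{4/3}\Big)+O(d). \tag{5}
$$
Lemma 5 gives the lower bound in Theorem 1. ∎

## Appendix C: The matching circuit

### 1. Construction

We describe a circuit that prepares a GHZ state. The measurement runs it backwards. At every stage of the preparation, a set of *active* qubits is in a GHZ state and the others are in $|0\rangle$. A SWAP moves an active qubit to an inactive neighboring site, and a CNOT activates such a neighbor.

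Since $u\le1/64$, we have $d\ge64$. Let $r$ be the odd integer with $\sqrt d\le r<\sqrt d+2$, and put $q=\lfloor d/r\rfloor-1$. A block consists of $2q+1$ cells of $r$ sites. Its length $b=(2q+1)r$ is odd and satisfies $2d-3r<b\le2d$. Call the leftmost site of each cell its *anchor*. Start with $|+\rangle$ on the anchor of the central cell, and proceed in two stages.

1. Launch one front to the right and, one layer later, one to the left. Each front advances one site per layer, using a CNOT when it leaves an anchor and a SWAP otherwise. It stops at the outermost anchor. After $qr+1$ layers, exactly the anchors are active.
2. Fill all cells in parallel with CNOT ladders, in $r-1$ layers.

This takes $(q+1)r\le d$ layers. Prepend idle layers to reach depth $d$. The measurement applies the inverse circuit, then reads the central anchor in the $X$ basis and all other qubits in the $Z$ basis. The random single-qubit gates of Algorithm 1 are absorbed into its first layer.

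Let $a_t$ be the number of active qubits at noise step $t$. Outside the second stage, $a_t\le2q+1=b/r$. Hence
$$
\alpha:=\frac1{bd}\sum_{t=1}^da_t\le\frac1r+\frac rd=O(d^{-1/2}). \tag{6}
$$

### 2. Upper bound in Theorem 1

The random single-qubit gates turn $P$, up to sign, into a uniformly random string with the same support. For a fixed offset, the hit probability and the noisy Pauli weight factor over blocks.

A block contained in $S$ is hit when the string on it is, up to sign, a GHZ stabilizer. Since $b$ is odd, the hole-free stabilizers are exactly the $2^{b-1}$ products of $X^{\otimes b}$ with an even number of $Z$'s. The hit probability is thus $p=2^{b-1}/3^b$.

CNOT and SWAP gates map $Z$-type strings to $Z$-type strings. Given a hit, the string at noise step $t$ is therefore uniform among the stabilizers of the intermediate state that are not of $Z$ type. Such a string has a particle on every active qubit, and has $Z$ on each inactive qubit with probability $1/2$. Its mean weight is $(b+a_t)/2$. By Jensen's inequality, the block contributes a factor of at least
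$$
p\,e^{-\lambda bd(1+\alpha)/2} \tag{7}
$$
to the noisy Pauli weight.

For every offset, $S$ contains between $k/b-2$ and $k/b$ complete blocks. In particular, $\omega_0\le p^{k/b-2}$.

It remains to treat the two ends of $S$. Let $k\ge2b$. Because $b$ is odd, there is an even $j\in[0,2b-2]$ with $j\equiv k\pmod b$. Write $j=j_1+j_2$ with even $j_1,j_2\in[0,b-1]$. One of the $b$ offsets makes the end pieces of $S$ have lengths $j_1$ and $j_2$. Each piece is then hit if all its letters become $Z$, whether or not its block is truncated by the end of the chain. It contributes a factor of at least $3^{-b}e^{-\lambda bd}$. Consequently,
$$
\omega_\lambda\ge\frac1b\,(3e^{\lambda d})^{-2b}\Big(p\,e^{-\lambda bd(1+\alpha)/2}\Big)^{k/b}.
$$
Combining the two bounds, and using $\lambda d\le1$,
$$
\frac{\omega_0}{\omega_\lambda^2}\le e^{O(d)}\Big(\frac32\Big)^k\exp\Big[k\Big(\frac{\ln2}b+\lambda d(1+\alpha)\Big)\Big]. \tag{8}
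$$
By (6) and $b=2d-O(\sqrt d)$, the coefficient of $k$ in the last exponential is $\lambda d+\ln2/(2d)+O(u^{3/2})$. With Eq. (1), this completes the proof of Theorem 1. ∎

## Appendix D: Optimal circuit depth

*Proof of Theorem 2.* For the upper bound, apply Theorem 1 at the integer nearest to $\sqrt{\ln2/(2\lambda)}$.

The lower bound needs an estimate of $W$ that is uniform over all depths. Put $d_1=\lfloor\frac14\lambda^{-1/2}\rfloor$ and $d_2=\lceil2\lambda^{-1/2}\rceil$. In each of three ranges we show that
$$
\ln W\le k(\ln2-\Gamma)+O(d_2).
$$

*Case $d_1\le d\le d_2$.* Here $u=O(\sqrt\lambda)$, and (5) gives
$$
\Gamma=\lambda d+\frac{\ln2}{2d}-O(\lambda^{2/3})\ge\sqrt{2\lambda\ln2}-O(\lambda^{2/3}).
$$

*Case $d>d_2$.* Apply Proposition 9 at depth $d_2$, with $n=0$ and $\kappa=\sqrt{\lambda d_2}$. This gives $\Gamma=(2-o(1))\sqrt\lambda$.

*Case $d<d_1$.* Depolarizing noise is a mixture of Pauli gates. So $M$ is a mixture of normalized effects of noiseless circuits, which can be padded to depth $d_1$. The function $W$ is convex, so (5) at zero noise and depth $d_1$ gives $\Gamma=(2\ln2-o(1))\sqrt\lambda$.

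Both $2$ and $2\ln2$ exceed $\sqrt{2\ln2}$. For small $\lambda$, the bound $\Gamma\ge\sqrt{2\lambda\ln2}-O(\lambda^{2/3})$ therefore holds at every depth, and Lemma 5 gives the formula for $\beta$.

The last two cases also show that depths outside $[d_1,d_2]$ miss the leading term. Inside this range, Theorem 1 gives
$$
\lambda^{-1/2}\ln\frac{2\beta_d}3=c+\frac{\ln2}{2c}+o(1),\qquad c=d\sqrt\lambda.
$$
The function $c+\ln2/(2c)$ has its unique minimum at $c=\sqrt{(\ln2)/2}$, which proves the statement about depth. ∎

## Appendix E: Strong noise

*Proof of Theorem 3.* Put $x=e^{-2\lambda}$ and $w=2x+x^2$. Equation (2) with $y=\lambda$ shows that one round of noise on a set $B$ maps any state $\sigma$ on $B$ to one with
$$
\|\mathcal N_B\sigma\|_2^2\le(e^{-\lambda}\cosh\lambda)^{|B|}=\Big(\frac{1+x}2\Big)^{|B|}. \tag{9}
$$

*Lower bound.* At depth zero, $M$ is a product state and $W\le1$.

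At depth one, $M$ factors over the gates. A gate with both qubits in $S$ contributes at most the sum of the squares of all its non-identity Pauli expectations. By (9), this is at most $(1+x)^2-1=w$. Every other qubit of $S$ contributes at most one. Hence $W\le\max\{1,w\}^{k/2}$.

At depth two or more, restrict to the $2$-neighborhood $\Lambda$ of $S$, as in Proposition 9. Then
$$
M=U_1^\dagger\,\mathcal N_\Lambda(\sigma)\,U_1,\qquad\sigma=U_2^\dagger\,\mathcal N_\Lambda(\sigma')\,U_2,
$$
where $U_1,U_2$ are the unitaries of the first two layers and $\sigma'$ is a state. At least $k/2$ one- or two-qubit gates of $U_1$ meet $S$. For $P$ with support $S$, the operator $U_1PU_1^\dagger$ has a traceless factor on each of them. These operators are mutually orthogonal, and they lie in the span of the strings of weight at least $k/2$. Bessel's inequality and (9) give
$$
W\le2^{|\Lambda|}x^{k/2}\|\sigma\|_2^2\le x^{k/2}(1+x)^{k+4}\le16\,[x(1+x)^2]^{k/2}.
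$$
When $x^2+x\le1$, that is $x\le(\sqrt5-1)/2$, we have $x(1+x)^2\le w$. Then $W\le16\max\{1,w\}^{k/2}$ at every depth, and Lemma 5 gives the lower bound.

*Upper bound.* Random Pauli measurements give $\beta\le3$.

For the other bound we use the Bell measurements of Ref. [9]. Apply random single-qubit Clifford gates, and cut the chain into windows of length $k$ at a uniformly random offset. Pair the qubits in each window, measuring any leftover qubit individually. On each pair apply a CNOT, then read the control in the $X$ basis and the target in the $Z$ basis.

The hole-free strings hit on a pair are $XX$, $ZZ$ and $YY$, with output weights $1$, $1$ and $2$. Each pair therefore contributes $w/9$ to $\omega_{2\lambda}$. A window coincides with $S$ with probability $1/k$, so
$$
\omega_{2\lambda}\ge\frac x{3k}\Big(\frac w9\Big)^{\lfloor k/2\rfloor}.
$$
The second estimator in (1) gives $\beta\le3/\sqrt w$ for every $\lambda$.

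Finally, $w>1$ exactly when $x>\sqrt2-1$, and in that case $\beta<3$. If $x\le\sqrt2-1$, the lower bound applies and gives $\beta=3$. ∎

## Appendix F: The square lattice

*Proof of Theorem 4.* We use the fact that, for every integer $R\ge0$, the lattice $\mathbb Z^2$ is tiled by translates of the $\ell_1$ ball of radius $R$, which has $2R^2+2R+1$ points [15]. Put $d_*=(\ln2/\lambda)^{1/3}$. At a given depth $d$, put $r=\lceil\sqrt d\rceil$.

*Lower bound.* First let $\lfloor d_*/2\rfloor\le d\le\lceil2d_*\rceil$. Tile the plane with balls of radius $d+r$. In each tile contained in $S$, let $A_i$ be the concentric ball of radius $r$. These sets have $m\ge d$ qubits and disjoint $d$-neighborhoods. As $k\to\infty$,
$$
\frac nk\to\frac{1-O(d^{-1/2})}{2d^2},\qquad\frac{|\Lambda|}k\to1.
$$
For small $\lambda$, Proposition 9 applies with $\kappa=d^{-1/2}$. It gives $\ln W\le k(\ln2-\Gamma)+o(k)$ with
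$$
\Gamma=\big(1-O(d^{-1/2})\big)\Big(\lambda d+\frac{\ln2}{2d^2}\Big).
$$
The last factor is minimized at $d_*$, where it equals $\frac32\lambda d_*=\frac32(\lambda^2\ln2)^{1/3}$.

Other depths are handled as in Appendix D. For larger depths, use Proposition 9 with $n=0$ at depth $\lceil2d_*\rceil$. For smaller depths, use convexity and the bound above at zero noise and depth $\lfloor d_*/2\rfloor$. Both give $\Gamma=(2-o(1))\lambda d_*$, which exceeds $\frac32\lambda d_*$. Lemma 5 completes the lower bound.

*Upper bound.* Let $d=\lceil d_*\rceil$ and $q=\lfloor(d-1)/r\rfloor-2$. Divide the lattice into $r\times r$ cells, each anchored at its lower left site. Take as blocks the $\ell_1$ balls of radius $q$ in a tiling of the lattice of cells. Each block has
$$
b=(2q^2+2q+1)r^2=2d^2\big(1-O(d^{-1/2})\big)
$$
qubits.

Run the two fronts of Appendix C along the central row of anchors. After each anchor on this row has passed its horizontal fronts on, it launches one front up and one front down its column. All anchors are active after $qr+3$ layers. A further $2(r-1)$ layers fill the cells, for a total of at most $d$. Pad to depth $d$ as before. The mean active fraction satisfies $\alpha\le r^{-2}+2r/d=O(d^{-1/2})$.

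To handle the unknown position, cut the lattice into $\sqrt k\times\sqrt k$ windows at a uniformly random offset. In each window use only complete blocks, and measure the remaining $O(d\sqrt k)$ qubits individually. Keep only the shots in which a window coincides with $S$. In each block, count only the $2^{b-1}$ stabilizers that are not of $Z$ type as hits. These selections depend only on the circuit, so Eq. (1) remains valid with the restricted notion of a hit.

The offset and the boundary cost a factor $e^{o(k)}$. Each block has hit probability $2^{b-1}/3^b$ and obeys (7). The base is therefore at most
$$
\frac32\exp\Big[\frac{\ln2}b+\lambda d(1+\alpha)\Big]=\frac32\exp\Big[\frac32(\lambda^2\ln2)^{1/3}+O(\lambda^{5/6})\Big].
$$
This matches the lower bound. ∎
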